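\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title[H\"older exponents of normal cone mappings]
{Exact H\"older exponents of the normal cone mappings to hyperbolic sets and their applications to simple bilevel programs}
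\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
A hyperbolic set is an affine preimage of a hyperbolicity cone; polyhedra and spectrahedra are examples. Without any constraint qualification, we determine all exponents with which the near-optimal sets of a linear function on a hyperbolic set can shrink near a minimizer. They are described by mediated sets, and in dimension $n$ and degree $m\ge2$ they have a common denominator at most $2^{\min\{m,n\}-1}$. We deduce the exact order of metric subregularity of the normal cone mapping. For simple bilevel programs with hyperbolic constraints, a linear lower-level objective and a Lipschitz upper-level objective, we obtain optimal exact penalties and a qualification-free multiplier rule. Under Slater's condition, we also prove the Aubin property of the normal cone mapping with respect to sets of constant multiplicity and, for bounded solution sets, a sharp bound on the ramification of the central path.

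\smallskip\noindent{\bf Keywords.}
Aubin property with respect to a set; Bilevel programming; Error bound; Hyperbolic polynomial; Normal cone mapping.

\smallskip\noindent{\bf 2020 Mathematics Subject Classification.} 49J53, 90C22, 90C25, 90C31.}

\section{Introduction}

This paper deals with the normal cone mapping $\cN(x):=N(x,\Theta)$ and with the simple bilevel problem
\begin{align}\label{SBLP}
\min\;&f(x)\tag{SBLP}\\
\text{such that }&x\in\cS\cap\cC,\quad\text{where }\cS:=\argmin\{\langle c,x\rangle\mid x\in\Theta\},\nonumber
\end{align}
for sets of the form
\[
\Theta:=\{x\in\R^n\mid A_1(x)\in K_1\}\quad\text{and}\quad\cC:=\{x\in\R^n\mid A_2(x)\in K_2\}.
\]
Here $A_1,A_2$ are affine and $K_1,K_2$ are hyperbolicity cones. We call such sets \emph{hyperbolic}. They include the feasible sets of linear, second-order cone and semidefinite programs. They also include the cones of the recent preprints \cite{OA1,OA2}, which have no semidefinite representation. Our goal is to find out exactly how stable the inclusion $0\in c+\cN(x)$ is when no qualification condition is imposed, and to derive optimality conditions for \eqref{SBLP} from the answer.

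For a polyhedron $\Theta$, coderivative formulas for $\cN$ are given in \cite{HMN}, and stability relative to a set of the associated variational inequalities is studied in \cite{YY}. Thinh, Qin and Yao \cite{TQY} considered polyhedral $\Theta$ and $\cC$. They used coderivatives with respect to $\cC$ to study the Aubin property of $\cN$ with respect to $\cC$, and to obtain optimality conditions for \eqref{SBLP} under qualification conditions. For convex $f$, see also \cite{DDD}. On a polyhedron, the lower-level objective grows linearly with the distance to $\cS$. On a curved set it may grow like a high power of this distance, and then ordinary multiplier rules fail. The {\L}ojasiewicz inequality provides some power, and hence some exact penalty \cite{LPR96}, but it does not tell which powers occur.

The closest result on this question is Sturm's theorem \cite{Stu}. A linear matrix inequality of size $m$ has an error bound with exponent $2^{-d}$, where $d\le m-1$ counts steps of the facial reduction of \cite{BW}. Louren\c co \cite{Lou} extended this to symmetric cones, and related growth rates in semidefinite programming are analyzed in \cite{PT,SWW}. Hyperbolicity cones are amenable \cite{LRS}, which reduces their error bounds to facial residual functions but leaves those functions undetermined. To our knowledge, the exact exponents have not been classified even for spectrahedra.

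To describe our main result, let $\bar x$ minimize $\langle c,\cdot\rangle$ on a hyperbolic set $\Omega\subset\R^n$. Put
\begin{equation}\label{Seps}
g(x):=\langle c,x-\bar x\rangle,\qquad S_\eps:=\{x\in\Omega\mid g(x)\le\eps,\ \|x-\bar x\|\le1\}.
\end{equation}
The \emph{spectrum} $\Lambda$ of $(\Omega,c,\bar x)$ consists of $0$, $1$ and all numbers $\alpha$ such that
\begin{equation}\label{spec}
\max_{x\in S_\eps}|\langle a,x-\bar x\rangle|\asymp\eps^\alpha\quad(\eps\downarrow0)\qquad\text{for some }a\in\R^n.
\end{equation}
A finite set $W$ with $\{0,1\}\subset W\subset[0,1]$ is \emph{mediated} if each of its points other than $0$ and $1$ is the midpoint of two distinct points of $W$. We prove that, for $m\ge2$, the spectra of hyperbolic sets of degree at most $m$ in $\R^n$ are exactly the sets $\Lambda$ satisfying
\begin{equation}\label{main}
|\Lambda|\le n+1,\qquad W\subset\Lambda\subset\tfrac12(W+W)\ \text{ for a mediated $W$ with }|W|\le m.
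\end{equation}
In particular, only finitely many exponents occur in each dimension, however large the degree is.

Mediated sets were introduced by Reznick \cite{Rez} in the study of sums of squares. They are used to build second-order cone representations \cite{Wang}, and midpoint inequalities also describe generic tropical spectrahedra \cite{AGS}. Our examples follow these ideas. The new point is the necessity of \eqref{main}. Its proof uses no matrices: it iterates the localization of Atiyah, Bott and G\aa rding \cite{ABG} and shows that real-rootedness forces half-integral growth orders. In summary, we
\begin{itemize}
\item classify the spectra (Theorem~\ref{class}) and identify the best growth exponent and the best order of subregularity of $\cN$ (Theorems~\ref{growth} and~\ref{subreg});
\item show that, under Slater's condition and for a bounded solution set, the central path is analytic in $\mu^{1/\rho}$ for an integer $\rho\le2^{\min\{m-2,n-1\}}$ (Theorem~\ref{path});
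\item prove, under Slater's condition, that constant multiplicity on $\cC$ implies the Aubin property of $\cN$ with respect to $\cC$, and that the converse holds for convex $\cC$ (Theorem~\ref{aubin});
\item give an exact penalty of optimal order and a multiplier rule for \eqref{SBLP} with Lipschitz $f$, with no qualification condition (Theorem~\ref{opt}).
\end{itemize}

\section{Preliminaries}

All spaces are finite-dimensional and Euclidean. We write $\B$ for the closed unit ball, $d_\Omega$ for the distance to $\Omega$, and $\partial f$ for the limiting subdifferential \cite{RW}. The normal cone $N(x,\Omega)$ of convex analysis is empty for $x\notin\Omega$. The relation $\asymp$ means that the ratio of the two sides stays between positive constants. The letter $\kappa$ denotes a positive constant that may change from line to line.

\begin{definition}
A homogeneous polynomial $p$ of degree $m$ on $V$ is \emph{hyperbolic} with respect to $e$ if $p(e)>0$ and $t\mapsto p(y-te)$ has only real roots for every $y\in V$. These roots $\lambda_i(y;e)$ are the \emph{eigenvalues} of $y$, and the least one is denoted by $\lambda_{\min}(y)$. The \emph{hyperbolicity cone} is $K:=\{y\mid\lambda_{\min}(y)\ge0\}$, with $K:=V$ if $m=0$. For an affine map $A$, the set $\{x\mid A(x)\in K\}$ is a \emph{hyperbolic set of degree at most $m$}. \emph{Slater's condition} means that $A(x)\in\inte K$ for some $x$.
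\end{definition}

A linear matrix inequality of size $m$ defines a hyperbolic set of degree at most $m$. The intersection of two hyperbolic sets is hyperbolic, as one sees from $A=(A_1,A_2)$ and $K=K_1\times K_2$, and the degrees add.

\begin{proposition}[\cite{Gar}; see also \cite{Ren}]
The function $\lambda_{\min}$ is concave. The set $\inte K=\{\lambda_{\min}>0\}$ is the connected component of $\{p\ne0\}$ containing $e$. The polynomial $p$ is hyperbolic with respect to every $x\in\inte K$, with the same cone, and
\begin{equation}\label{prod}
p(x+sy)=p(x)\prod_{i=1}^m\big(1+s\lambda_i(y;x)\big).
\end{equation}
\end{proposition}

The next result is needed only for Theorem~\ref{aubin}.

\begin{theorem}[\cite{HV,LPR}]\label{lax}
For any $u,v\in V$ there are real symmetric $m\times m$ matrices $X,H$ such that $su+tv$ and $sX+tH$ have the same eigenvalues for all $s,t\in\R$.
\end{theorem}

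We use standard facts on semialgebraic sets \cite{BCR}. A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic function of one variable has convergent Puiseux expansions at $0^+$ and at $+\infty$.

The following lemma removes the need for Slater's condition. It is a form of known facts on faces of hyperbolicity cones \cite{LRS,Ren}.

\begin{lemma}\label{red}
Let $\Omega=\{x\in\R^d\mid A(x)\in K\}$ have nonempty interior, where $K$ has degree $m$.

{\rm(i)} There is a hyperbolic polynomial $q$ of degree at most $m$ on $\R\times\R^d$ whose cone $K'$ satisfies $\Omega=\{x\mid(1,x)\in K'\}$ and $\{1\}\times\inte\Omega\subset\inte K'$.

{\rm(ii)} On each bounded subset of $\R^d$ we have $d_\Omega(x)\le\kappa\,d_K(A(x))$.
\end{lemma}

\begin{proof}
Let $\hat A$ be the linear map with $\hat A(1,x)=A(x)$. Write $p(\hat Ay+ze)=z^rQ(y,z)$ with $Q(\cdot,0)\not\equiv0$. Then $Q$ is hyperbolic with respect to $(0,1)$, and the eigenvalues of $(y,0)$ are those of $\hat Ay$ with $r$ zeros removed. If $Q$ is constant, then $\Omega=\R^d$ and both assertions are trivial.

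Otherwise, let $\omega(x)$ be the least eigenvalue of $(1,x,0)$. It is concave, $\Omega=\{\omega\ge0\}$, and $\omega(x)=\lambda_{\min}(A(x))$ outside $\Omega$. Since $\Omega$ has interior points, there is $x^0\in\Omega$ with $Q(1,x^0,0)\ne0$, that is, $\omega(x^0)>0$. By concavity, $\omega>0$ on $\inte\Omega$. Thus (i) holds for $q:=Q(\cdot,0)$. For $x\notin\Omega$, concavity also gives
\[
x+\frac{-\omega(x)}{\omega(x^0)-\omega(x)}\,(x^0-x)\in\Omega .
\]
Since $\lambda_{\min}$ is Lipschitz, $-\omega(x)\le\kappa\,d_K(A(x))$, and (ii) follows.
\end{proof}

\begin{lemma}\label{den}
A mediated set with $k+2$ points consists of rational numbers with a common denominator at most $2^k$.
\end{lemma}

\begin{proof}
Let $k\ge1$, and let $w\in\R^k$ list the points other than $0$ and $1$. Choose a midpoint representation of each. This gives $w=Pw+b$, where $2P$ and $2b$ have nonnegative integer entries. The matrix $P$ governs the random walk that jumps from a midpoint to either endpoint with probability $1/2$ and stops at $0$ and $1$. From any state the walk stops within $k$ steps with positive probability, so $P$ has spectral radius less than one. Hence
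\[
\det(I-P)=\exp\Big(-\sum_{l\ge1}\operatorname{tr}(P^l)/l\Big)\in(0,1].
\]
By Cramer's rule, the integer $\det(2I-2P)\in[1,2^k]$ is a common denominator.
\end{proof}

\section{Weights of the hyperbolicity cones invariant under dilations}

In this section $V=\bigoplus_\beta V_\beta$ is a finite direct sum of nonzero subspaces, indexed by real numbers called \emph{weights}. We write $x=\sum_\beta x_\beta$ and $D_tx:=\sum_\beta t^\beta x_\beta$ for $t>0$. A \emph{graded cone} is a nonempty open convex cone $U$ with $D_tU=U$ for all $t>0$. If $p$ is hyperbolic and $p\circ D_t=t^\tau p$, then $\inte K$ is a graded cone, because it is a component of $\{p\ne0\}$.

\begin{theorem}\label{weights}
Let $p$ be hyperbolic of degree $m$ with cone $K$, and let $p\circ D_t=t^\tau p$ for all $t>0$. Put
\[
W:=\{\beta\mid x_\beta\ne0\text{ for all }x\in\inte K\}.
\]

{\rm(i)} We have $|W|\le m$, and $\inte K$ meets $\bigoplus_{\beta\in W}V_\beta$.

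{\rm(ii)} Every weight $\alpha$ with $V_\alpha\cap K=\{0\}$ is the midpoint of two distinct points of $W$.
\end{theorem}

The proof rests on a class of functions that is closed under localization.

\begin{definition}
A semialgebraic function $\varphi:U\to(0,\infty)$ on a graded cone is \emph{admissible of type $(k,\gamma)$} if
\begin{itemize}
\item[(A1)] $\varphi(sD_tx)=s^kt^\gamma\varphi(x)$ for all $x\in U$ and $s,t>0$;
\item[(A2)] there is $\eta>0$ with $\varphi(x+u)\ge\eta\varphi(x)$ for all $x,u\in U$;
\item[(A3)] there is a nonzero real polynomial $Q(x,\sigma)$ such that, for each $x\in U$, we have $Q(x,\varphi(x))=0$, and $Q(x,\cdot)$ either vanishes identically or has only real roots.
\end{itemize}
We call $\varphi$ \emph{simple} if $Q$ can be chosen of degree at most one in $\sigma$.
\end{definition}

Taking $u=sx$ with $s\to\infty$ in (A2) shows that $k\ge0$. Moreover, (A2) extends to $u\in\cl U$: write $x+u=(1-\delta)x+(\delta x+u)$ and let $\delta\downarrow0$.

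\begin{lemma}\label{loc}
Let $\varphi$ be admissible of type $(k,\gamma)$ on $U$, and let $y\in V_\beta\cap\cl U$. There is a number $j\in\{0,\frac12,1,\frac32,\dots\}$, called the \emph{order} of $\varphi$ along $y$, such that
\[
\varphi_y(x):=\lim_{s\to\infty}s^{-j}\varphi(x+sy)
\]
is admissible of type $(k-j,\gamma-j\beta)$ on $U+\R y$ and invariant under translations along $y$. If $\varphi$ is simple, then $j$ is an integer and $\varphi_y$ is simple. If $U+\R y=U$, then $j=0$.
\end{lemma}

\begin{proof}
For $x\in U+\R y$ we have $x+sy\in U$ for large $s$. By Puiseux expansion, $\varphi(x+sy)\sim\varphi_y(x)s^{j(x)}$ with $\varphi_y(x)>0$ and $j(x)$ rational. Neither number changes when $x$ is translated along $y$. Given $x,x'\in U$, take $C\ge1$ with $Cx'-x\in U$. Then (A1) and (A2) give $C^k\varphi(x'+sy)\ge\eta\varphi(x+sy)$, so $j(x')\ge j(x)$. Thus $j$ is constant, and $\varphi_y$ is semialgebraic.

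Condition (A2) gives $j\ge0$. If $U+\R y=U$, then $-y\in\cl U$, so $\varphi(x)\ge\eta\varphi(x+sy)$ and $j=0$. Condition (A2) passes to the limit. Condition (A1), with the stated type, follows from
\[
\varphi(rD_tx+sy)=r^kt^\gamma\varphi(x+sr^{-1}t^{-\beta}y).
\]

Next, $Q(x+sy,s^j\sigma)$ is a finite sum of powers of $s$ whose coefficients are polynomials in $(x,\sigma)$. Let $s^\nu Q_y(x,\sigma)$ be its highest nonzero term. Then $s^{-\nu}Q(x+sy,s^j\sigma)\to Q_y(x,\sigma)$ locally uniformly in $\sigma\in\mathbb C$. Substituting $\sigma=s^{-j}\varphi(x+sy)$ gives $Q_y(x,\varphi_y(x))=0$. By Hurwitz's theorem, $Q_y(x,\cdot)$ is zero or real-rooted for each $x\in U+\R y$. This proves (A3), and simplicity is inherited.

Finally, a power $\sigma^l$ can occur in $Q_y$ only if $\nu-jl$ is an integer. Therefore
\[
Q_y(x,e^{2\pi ij}\sigma)=e^{2\pi i\nu}Q_y(x,\sigma).
\]
Choose $x\in U$ with $Q_y(x,\cdot)\not\equiv0$. Then $e^{2\pi ij}\varphi_y(x)$ is a root, so it is real, and $2j$ is an integer. In the simple case there is only one root, so $j$ is an integer.
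\end{proof}

\begin{lemma}\label{flag}
Let $U$ be a graded cone and $\alpha\in\R$. The space $Y:=\bigoplus_{\beta\ne\alpha}V_\beta$ has a basis $y_1,\dots,y_N$ such that
\[
y_i\in V_{\beta_i}\cap\cl U_{i-1},\qquad\text{where }U_i:=U+\spn\{y_1,\dots,y_i\}.
\]
Let $\varphi_0$ be admissible of type $(1,\alpha)$ on $U$. If $\varphi_i:=(\varphi_{i-1})_{y_i}$ are its successive localizations and $j_i$ are the orders, then
\begin{equation}\label{bal}
\sum_i j_i\le1\qquad\text{and}\qquad\sum_i j_i(\beta_i-\alpha)=0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the vectors chosen so far span $Y'\ne Y$. If $V_\beta\not\subset Y'$ for some $\beta>\alpha$, take the largest such $\beta$ and a point $x\in U$ with $x_\beta\notin Y'$. Then $x':=\sum_{\beta'\le\beta}x_{\beta'}$ belongs to the graded cone $U+Y'$, and $t^{-\beta}D_tx'\to x_\beta$ as $t\to\infty$. So $x_\beta$ can be the next vector. Otherwise, take the smallest $\beta<\alpha$ with $V_\beta\not\subset Y'$ and argue in the same way with $t\downarrow0$.

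The function $\varphi_N$ has type $(1-\sum j_i,\ \alpha-\sum j_i\beta_i)$. The first entry is nonnegative, which is the inequality in \eqref{bal}. Since $\varphi_N$ is invariant under translations by $Y$, we have $\varphi_N(D_tx)=\varphi_N(t^\alpha x)$. This gives the equality.
\end{proof}

We call such a basis a \emph{flag avoiding $\alpha$}. Its $i$th step is \emph{proper} if $U_i\ne U_{i-1}$.

\begin{lemma}\label{proper}
In the setting of Theorem~\ref{weights}, every flag for $U=\inte K$ has at most $m$ proper steps, and their weights belong to $W$.
\end{lemma}

\begin{proof}
Consider first a single vector $y\in V_\beta\cap K$. By \eqref{prod}, $p$ satisfies (A2), so it is admissible and simple with $Q=\sigma-p$. Let $r$ be its order along $y$. Then $p_y$ is the leading coefficient of $p(x+sy)$ as a polynomial in $s$. It is homogeneous of degree $m-r$, positive on $U+\R y$, and satisfies $p_y\circ D_t=t^{\tau-r\beta}p_y$.

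Fix $x\in V$ and let $s\to\infty$. By Hurwitz's theorem, $m-r$ eigenvalues of $x+sy$ converge to the roots of $t\mapsto p_y(x-te)$, and the others leave every bounded set. These others tend to $+\infty$, because $\lambda_{\min}(x+sy)\ge\lambda_{\min}(x)$. Hence $p_y$ is hyperbolic with respect to $e$, and its open cone is contained in $U+\R y$. The two cones coincide, since $p_y>0$ on the connected set $U+\R y$. If $r=0$, then $p_y=p$ and $U+\R y=U$.

By induction, every $U_i$ is the open cone of a weighted homogeneous hyperbolic polynomial $p_i$, and each proper step lowers the degree. This proves the first assertion.

Let the $i$th step be proper, so that $-y_i\notin\cl U_{i-1}$. On $U_{i-1}$ consider
\[
\psi(x):=\frac{p_{i-1}(x)}{\langle\nabla p_{i-1}(x),y_i\rangle}=\frac1{\sum_l\lambda_l(y_i;x)},
\]
where the eigenvalues refer to $p_{i-1}$. They are nonnegative and not all zero. Thus $\psi$ is within a factor $m$ of
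\[
1/\max_l\lambda_l(y_i;x)=\sup\{s\mid x-sy_i\in\cl U_{i-1}\},
\]
and (A2) follows. So $\psi$ is admissible and simple of type $(1,\beta_i)$.

Localize $\psi$ along a flag for $U_{i-1}$ avoiding $\beta_i$. The orders are integers, so \eqref{bal} forces all of them to vanish. The final function is therefore positive and homogeneous of degree one on $U_{i-1}+\bigoplus_{\beta\ne\beta_i}V_\beta$. Consequently this cone does not contain the origin, and $\beta_i\in W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weights}]
Put $U:=\inte K$.

(i) Take a flag avoiding a number that is not a weight. It is a basis of $V$. Let $\beta\in W$. By separation, some linear form $\ell$ depending only on $x_\beta$ is positive on $U$. The first $y_i$ with $\ell(y_i)\ne0$ has weight $\beta$. The form $\ell$ is positive on $U_{i-1}$ but not on $U_i$, so this step is proper. Lemma~\ref{proper} now gives $|W|\le m$.

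Since improper steps do not change the cone, $V=U_N=U+Y'$, where $Y'$ is spanned by the vectors of the proper steps. Hence $U$ meets $Y'\subset\bigoplus_{\beta\in W}V_\beta$.

(ii) Pick $z\in U$ with $h:=z_\alpha\ne0$. Since $h\notin K$, the function
\[
\varphi_0(x):=\sup\{\sigma\mid x+\sigma h\in K\}
\]
is finite and positive on $U$. It is admissible of type $(1,\alpha)$, with $\eta=1$ and $Q(x,\sigma)=p(x+\sigma h)$. Moreover,
\begin{equation}\label{shift}
\varphi_0(x+\sigma h)=\varphi_0(x)-\sigma\qquad\text{whenever }x,\,x+\sigma h\in U.
\end{equation}
Localize $\varphi_0$ along a flag avoiding $\alpha$. Suppose that all orders vanish. Then \eqref{shift} passes to every $\varphi_i$ on $U_i$, and $\varphi_N$ is homogeneous of degree one. Since $\varphi_N(x)$ depends only on $x_\alpha$, for small $\sigma>0$ we obtain
\[
\varphi_N(z)-\sigma=\varphi_N(z+\sigma h)=(1+\sigma)\varphi_N(z).
\]
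This contradicts $\varphi_N(z)>0$.

So some order is nonzero. Nonzero orders are at least $1/2$, and all $\beta_i$ differ from $\alpha$. By \eqref{bal}, exactly two orders $j_i,j_l$ are nonzero, both equal $1/2$, and $\alpha=(\beta_i+\beta_l)/2$. Both steps are proper by Lemma~\ref{loc}, so $\beta_i,\beta_l\in W$ by Lemma~\ref{proper}.
\end{proof}

\section{Classification of the exponents of hyperbolic sets}

Let $\bar x$ minimize $\langle c,\cdot\rangle$ on a hyperbolic set $\Omega=\{x\in\R^n\mid A(x)\in K\}$ of degree at most $m$, where $n\ge1$ and $m\ge2$. Let $\cF$ be the set of all minimizers, and let $g$, $S_\eps$ and $\Lambda$ be as in \eqref{Seps} and \eqref{spec}. We translate so that $\bar x=0$, and we put $E:=\spn\Omega$.

We first show that the sets $S_\eps$ shrink along fixed axes. Only convexity and semialgebraicity are used here. The algebraic step is the familiar correspondence between filtrations and graded modules.

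\begin{proposition}\label{nf}
There are a decomposition $E=\bigoplus_\alpha E_\alpha$ with rational weights in $[0,1]$, and nonempty bounded open sets $B_0,B_1\subset E$, such that the associated dilations satisfy
\begin{equation}\label{sand}
D_\eps B_0\subset S_\eps\subset D_\eps B_1\qquad\text{for all small }\eps>0.
\end{equation}
The spectrum consists of $0$, $1$ and these weights. Moreover, $E_0=\spn\cF$ (with $E_0:=\{0\}$ if $0$ is not a weight), and $g\circ D_t=tg$ on $E$.
\end{proposition}

\begin{proof}
Identify $E$ with $\R^d$; the case $d=0$ is trivial. Each $S_\eps$ is a convex body containing $0$. Choose semialgebraically a matrix $M_\eps$ that maximizes $|\det|$ among the $d\times d$ matrices with columns in $S_\eps$. By convexity and Cramer's rule,
\begin{equation}\label{simplex}
M_\eps\Delta\subset S_\eps\subset M_\eps[-1,1]^d,
\end{equation}
where $\Delta$ is the convex hull of $0$ and the unit vectors. For some positive integer $N$, the entries of $M(t):=M_{t^N}$ belong to the ring $\cO$ of convergent real power series in $t$.

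The columns of $M(t/2)$ lie in $S_{t^N}$. By \eqref{simplex}, the meromorphic matrix $M(t)^{-1}M(t/2)$ is bounded as $t\downarrow0$, so its entries are in $\cO$. Hence the module $\mathcal L:=M(t)\cO^d$ is stable under the substitution $t\mapsto t/2$. It contains $t^l\cO^d$, where $l$ is the order of vanishing of $\det M(t)$. On $\cO^d/t^l\cO^d$ the substitution is diagonalizable, with eigenspaces $t^k\R^d$ and distinct eigenvalues $2^{-k}$. Therefore
\[
\mathcal L=\bigoplus_{k<l}t^kF_k\oplus t^l\cO^d,\qquad F_k:=\{v\in\R^d\mid t^kv\in\mathcal L\}.
\]
The spaces $F_k$ increase from $F_{-1}=\{0\}$ to $F_l=\R^d$. Let $E_{k/N}$ be a complement of $F_{k-1}$ in $F_k$, and omit the zero summands. Then $\mathcal L=D_{t^N}\cO^d$. Thus $D_{t^N}^{-1}M(t)$ and its inverse have entries in $\cO$, so this matrix has an invertible limit as $t\downarrow0$. Now \eqref{simplex} gives \eqref{sand}.

By \eqref{sand}, every nonzero linear form $\ell$ on $E$ satisfies
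\begin{equation}\label{width}
\max_{S_\eps}|\ell|\asymp\|\ell\circ D_\eps\|\asymp\eps^{\alpha(\ell)},\qquad\alpha(\ell):=\min\{\alpha\mid\ell|_{E_\alpha}\ne0\}.
\end{equation}
This identifies $\Lambda$. All weights are at most one because $S_\eps\supset\eps S_1$. Since $0\le g\le\eps$ on $S_\eps$, the form $g$ vanishes on $E_\alpha$ for $\alpha<1$. Finally, let $\eps\downarrow0$ in \eqref{sand}. It follows that $\cF\cap\B$ lies in $E_0$ and contains the projection of $B_0$ to $E_0$. Hence $E_0=\spn\cF$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{class}
Let $n\ge1$ and $m\ge2$. For a set $\Lambda\subset\R$, the following are equivalent.

{\rm(i)} $\Lambda$ is the spectrum of some $(\Omega,c,\bar x)$, where $\Omega\subset\R^n$ is hyperbolic of degree at most $m$.

{\rm(ii)} $|\Lambda|\le n+1$, and $W\subset\Lambda\subset\frac12(W+W)$ for a mediated set $W$ with $|W|\le m$.

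{\rm(iii)} $\Lambda$ is the spectrum of some $(\Omega,c,\bar x)$, where $\Omega\subset\R^n$ is given by a strictly feasible linear matrix inequality of size at most $m$.

Such a set consists of rational numbers with a common denominator at most $2^{\min\{m,n\}-1}$, and this bound is attained.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Apply Proposition~\ref{nf}, and apply Lemma~\ref{red}(i) in $E$ to obtain $q$ and $K'$. Extend $D_t$ to $V:=\R\times E$ by giving the first coordinate weight zero. Let $\eps^\tau q_0$ be the lowest nonzero term of $q\circ D_\eps$ in powers of $\eps$. Then
\[
q_\eps:=\eps^{-\tau}q\circ D_\eps\to q_0\qquad\text{and}\qquad q_0\circ D_t=t^\tau q_0.
\]
Choose $\xi^0\in B_0$ with $q_0(1,\xi^0)\ne0$. By \eqref{sand}, $D_\eps\xi^0$ is interior to $\Omega$ in $E$. So, for small $\eps$, the polynomial $q_\eps$ is hyperbolic with respect to $(1,\xi^0)$, with cone $D_\eps^{-1}K'$. By continuity of roots, $q_0$ is hyperbolic with respect to $(1,\xi^0)$, and its cone $K_0$ satisfies
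\begin{equation}\label{inner}
(1,\xi)\in\inte K_0\ \Longrightarrow\ D_\eps\xi\in\Omega\ \text{ for all small }\eps.
\end{equation}

We claim that $V_\alpha\cap K_0=\{0\}$ for each weight $\alpha\in(0,1)$. Let $(0,h)$ belong to this set, and fix $s>0$. By \eqref{inner}, the point
\[
x:=D_\eps(\xi^0+sh)=D_\eps\xi^0+s\eps^\alpha h
\]
lies in $\Omega$ for small $\eps$. We have $g(x)=g(D_\eps\xi^0)\le\eps$ and, for small $\eps$, also $\|x\|\le2$. Thus $x/2\in S_\eps$, and so $\xi^0+sh\in2B_1$. Since $s$ is arbitrary, $h=0$.

Let $W_0\subset\Lambda$ be the set given by Theorem~\ref{weights} for $K_0$, and put $W:=W_0\cup\{0,1\}$. Every point of $\Lambda\cap(0,1)$ is the midpoint of two distinct points of $W_0$. Hence $W$ is mediated and $W\subset\Lambda\subset\frac12(W+W)$. If $\Lambda=\{0,1\}$, the cardinality bounds are clear. Otherwise, the midpoint representations of the smallest and largest points of $\Lambda\cap(0,1)$ show that $0,1\in W_0$. Then $|W|=|W_0|\le m$. Also, $1$ is one of the at most $n$ weights of $E$, so $|\Lambda|\le n+1$.

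(ii)$\Rightarrow$(iii). Take variables $x_\alpha$ for $\alpha\in\Lambda\setminus\{0\}$. Put $x_0:=1$, and $x_\alpha:=0$ for $\alpha\notin\Lambda$. Define a symmetric matrix indexed by $W$ through
\[
X_{uu}(x):=x_u,\qquad X_{uv}(x):=\frac{x_{(u+v)/2}}{|W|}\quad(u\ne v).
\]
Let $\Omega:=\{x\mid X(x)\succeq0\}$, $g(x):=x_1$ and $\bar x:=0$. When all variables equal one, $X$ is strictly diagonally dominant, hence positive definite. Give $x_\alpha$ the weight $\alpha$. Then $X(D_tx)=G_tX(x)G_t$ with $G_t:=\operatorname{diag}(t^{u/2})$, so $D_t\Omega=\Omega$.

The set $T:=\{x\in\Omega\mid x_1\le1\}$ has interior points. To see that it is bounded, let $h\ne0$ be a recession direction. Then $h_1=0$, and the matrix formed from $h$ with $h_0:=0$ is positive semidefinite. The least $\alpha$ with $h_\alpha\ne0$ lies in $(0,1)$, so it is the midpoint of some $u<v$ in $W$. The $(u,u)$ entry vanishes, hence so does the $(u,v)$ entry, a contradiction.

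Thus $S_\eps=D_\eps T$ for small $\eps$, and the spectrum is $\Lambda$. Adding free variables raises the dimension to $n$ and contributes only the exponent $0$.

The implication (iii)$\Rightarrow$(i) is clear. Both $\Lambda$ and $W$ in (ii) are mediated. Lemma~\ref{den} gives $\Lambda$ a common denominator at most $2^{n-1}$, and another one at most $2\cdot2^{m-2}$. With $k:=\min\{m,n\}-1$, the bound is attained by $\Lambda=\{0,2^{-k},\dots,\frac12,1\}$ and $W=\Lambda\setminus\{2^{-k}\}$.
\end{proof}

From now on, $\theta$ denotes the least positive element of $\Lambda$.

\begin{theorem}\label{growth}
We have $\theta\ge2^{1-\min\{m,n\}}$ and
\begin{equation}\label{eb}
d_\cF(x)\le\kappa\,g(x)^\theta\qquad\text{for all $x\in\Omega$ near $\bar x$}.
\end{equation}
If $\cF\ne\Omega$, then \eqref{eb} fails for every larger exponent.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{class}. Put $L:=\spn\cF=E_0$. The set $\cF=\{x\in L\mid A(x)\in K\}$ has nonempty interior in $L$. Applying Lemma~\ref{red}(ii) in $L$ to the projection of $x$ onto $L$, we get
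\begin{equation}\label{amen}
d_\cF(x)\le\kappa\big(d_L(x)+d_K(A(x))\big)\qquad\text{for all $x\in\R^n$ near $\bar x$}.
\end{equation}
If $x\in\Omega\setminus\cF$ is near $\bar x$, then $x\in S_{g(x)}$, so $d_L(x)\le\kappa g(x)^\theta$ by \eqref{sand}. This proves \eqref{eb}.

If $\cF\ne\Omega$, then $1$ is a weight, and hence so is $\theta$. Take $\xi\in B_0$ with $\xi_\theta\ne0$. Then $g(D_\eps\xi)\le\eps$, while $d_\cF(D_\eps\xi)\ge d_L(D_\eps\xi)\asymp\eps^\theta$.
\end{proof}

\begin{remark}
(i) Solving the finitely many midpoint systems lists all values of $\theta$ in a given dimension. In $\R^2$ they are $1$ and $\frac12$. In $\R^3$ one adds $\frac13$ and $\frac14$. In $\R^4$ one adds $\frac37,\frac25,\frac38,\frac15,\frac16,\frac17$ and $\frac18$.

(ii) Suppose that Slater's condition fails. Then $s\ge0$ on $\{(x,s)\mid A(x)+se\in K\}$, and the minimizers of $s$ form $\Omega\times\{0\}$. Apply Theorem~\ref{growth} to this set, with $s=-\lambda_{\min}(A(x))$. Near each point of $\Omega$ we obtain
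\[
d_\Omega(x)\le\kappa\,d_K(A(x))^{2^{-\min\{m-1,n\}}}.
\]
So the worst-case exponent of Sturm's theorem \cite{Stu} is valid for all hyperbolicity cones.
\end{remark}

The limit cone $K_0$ also governs the barrier approximation of the lower-level problem.

\begin{theorem}\label{path}
Assume that Slater's condition holds and that $\cF$ is bounded. For small $\mu>0$, let $x(\mu)$ minimize $\langle c,x\rangle-\mu\log p(A(x))$ on $\inte\Omega$. There is a positive integer $\rho\le2^{\min\{m-2,n-1\}}$ such that $s\mapsto x(s^\rho)$ extends analytically across $s=0$. For every $k\ge0$, some semidefinite program of size $k+2$ in $k+1$ variables requires $\rho\ge2^k$.
\end{theorem}

\begin{proof}
Keep the notation from the proof of Theorem~\ref{class}. Here $E=\R^n$ and $q(1,x)=p(A(x))$. Let $\rho$ be the least common denominator of $W$. It satisfies the stated bound by Lemma~\ref{den}.

Put $\Omega_0:=\{\xi\mid(1,\xi)\in\inte K_0\}$. Since $\cF$ is bounded, $\Omega\cap\{g\le1\}\subset R\B$ for some $R\ge1$. By \eqref{inner} and \eqref{sand}, the nonempty set $\Omega_0\cap\{g\le1\}$ lies in $RB_1$. So $g$ is positive on all nonzero recession directions of $\cl\Omega_0$. Therefore $g-\log q_0(1,\cdot)$ tends to $+\infty$ at infinity and at the boundary of $\Omega_0$. By \eqref{prod}, its second derivative in a direction $h\ne0$ is $\sum_i\lambda_i((0,h);(1,\xi))^2$. This is positive, because $\Omega_0$ contains no line. Hence there is a unique minimizer $\xi^*$, and it is nondegenerate.

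All weights are multiples of $1/(2\rho)$. So $D(t):=D_{t^{2\rho}}$ and $\tilde q_t:=q_{t^{2\rho}}$, defined for $t>0$, extend polynomially to all real $t$. The implicit function theorem gives a locally unique analytic curve $\xi(t)$ of critical points of $g-\log\tilde q_t(1,\cdot)$ with $\xi(0)=\xi^*$. For small $t>0$, continuity of the eigenvalues shows that $D(t)\xi(t)\in\inte\Omega$. By strict convexity of the barrier,
\[
x(t^{2\rho})=D(t)\xi(t).
\]

Let $J:=D(-1)$, so that $J^2=I$ and $q_0\circ J=(-1)^{2\rho\tau}q_0$. The map $J$ fixes all vectors with weights in $W$. By Theorem~\ref{weights}(i), it fixes a point of $\inte K_0$. Hence $2\rho\tau$ is even, and $J$ preserves $q_0$, $\Omega_0$ and $g$. Thus $J\xi^*=\xi^*$ and $\tilde q_{-t}=\tilde q_t\circ J$. Local uniqueness gives $\xi(-t)=J\xi(t)$. So $D(t)\xi(t)$ is even in $t$, and therefore analytic in $s=t^2$.

For sharpness, use the matrix $X(x)$ above with $\Lambda=W=\{0,2^{-k},\dots,\frac12,1\}$. By invariance, $x(\mu)=D_\mu x(1)$. All coordinates of $x(1)$ are diagonal entries of a positive definite matrix. So one coordinate of $x(\mu)$ is a positive multiple of $\mu^{2^{-k}}$.
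\end{proof}

\begin{remark}
For semidefinite programs of size $m$ with $n$ affine constraints, Basu and Mohammad-Nezhad \cite{BM} bounded the reparametrization exponent by $2^{O(n^2+m^2n+m^4)}$.
\end{remark}

\section{Applications to the normal cone mapping and to bilevel programs}

\subsection{Stability of the normal cone mapping with respect to a set}

Let $\bar x\in\cC$ and $\bar v\in\cN(\bar x)$. Recall from \cite[Definition~9.36]{RW} that $\cN$ has the \emph{Aubin property with respect to $\cC$} around $(\bar x,\bar v)$ if, for some $\kappa$ and some neighborhood $O$ of $\bar v$,
\[
\cN(u)\cap O\subset\cN(x)+\kappa\|u-x\|\B\qquad\text{for all $x,u\in\cC$ near $\bar x$}.
\]
In this direction no fractional exponent is needed. For $x\in\Theta=\{x\mid A(x)\in K\}$, let the \emph{multiplicity} $r(x)$ be the number of zero eigenvalues of $A(x)$. For a polyhedron, it is the number of active constraints. We assume Slater's condition, which by Lemma~\ref{red} can always be arranged in the affine hull of $\Theta$.

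\begin{theorem}\label{aubin}
Let $\Theta$ be a hyperbolic set satisfying Slater's condition. Let $\cC\subset\R^n$ be any set, $\bar x\in\Theta\cap\cC$ and $\bar v\in\cN(\bar x)$. If
\begin{equation}\label{cm}
x\in\Theta\ \text{ and }\ r(x)=r(\bar x)\qquad\text{for all $x\in\cC$ near $\bar x$},
\end{equation}
then $\cN$ has the Aubin property with respect to $\cC$ around $(\bar x,\bar v)$. If $\cC$ is convex, the converse also holds.
\end{theorem}

\begin{proof}
Both assertions are trivial if $r(\bar x)=0$, so let $r(\bar x)>0$. The function $\omega:=-\lambda_{\min}\circ A$ is convex. By Slater's condition, $\cN(x)=\R_+\partial\omega(x)$ when $\omega(x)=0$, and the subgradients of $\omega$ near $\bar x$ are bounded away from zero.

Assume \eqref{cm}. For $x\in\cC$ near $\bar x$, the nonzero eigenvalues of $A(x)$ exceed a fixed $\gamma>0$. Given $h$, represent $A(x)$ and $A(x+h)-A(x)$ by matrices $X\succeq0$ and $H$ as in Theorem~\ref{lax}. Then $\|H\|\le\kappa\|h\|$. Also $\omega'(x;h)=-\nu$, where $\nu$ is the least eigenvalue of the compression of $H$ to $\ker X$. Let $\|H\|\le\gamma/4$. For a unit vector $w$ with component $w'$ orthogonal to $\ker X$,
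\[
\langle(X+H-\nu I)w,w\rangle\ge(\gamma-2\|H\|)\|w'\|^2-2\|H\|\|w'\|\ge-2\|H\|^2/\gamma.
\]
Therefore $\omega'(x;h)\le\omega(x+h)\le\omega'(x;h)+\kappa\|h\|^2$ for small $h$, uniformly in $x$.

Now let $u\ne x$ be near $\bar x$, and put $s:=\|u-x\|$. For $v\in\partial\omega(u)$ and a unit vector $z$, sublinearity of $\omega'(x;\cdot)$ gives
\[
s\langle v,z\rangle\le\omega(u+sz)-\omega(u)\le s\,\omega'(x;z)+4\kappa s^2.
\]
Hence $\partial\omega(u)\subset\partial\omega(x)+4\kappa s\B$. Bounded normals are bounded multiples of subgradients, so the Aubin property follows.

Conversely, let $\cC$ be convex and let the Aubin property hold. Take $x\in\cC$ near $\bar x$. Then $\cN(x)\ne\emptyset$, so $x\in\Theta$. With $h:=x-\bar x$, we have $\cN(\bar x+th)\subset h^\perp$ for $0<t<1$. Letting $t\downarrow0$ gives $\cN(\bar x)\cap O\subset h^\perp$, and then $\cN(\bar x)\subset h^\perp$ by convexity. So $\omega'(\bar x;\pm h)=0$. For the matrices attached to $\bar x$ and $h$, this means that the compression of $H$ to $\ker X$ vanishes. Since $X+H\succeq0$, we get $\ker X\subset\ker(X+H)$, that is, $r(x)\ge r(\bar x)$. The reverse inequality holds by continuity of the eigenvalues.
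\end{proof}

In the rest of the paper, $\Theta$ and $\cC$ are arbitrary hyperbolic sets and $\bar x\in\cS\cap\cC$. We apply Section~4 to $\Omega:=\Theta\cap\cC$, for which $\cF=\cS\cap\cC$, and we keep the notation $g$ and $\theta$. The spectrum determines the stability of the inverse of $\cN$.

\begin{theorem}\label{subreg}
For all $x\in\Omega\setminus\cF$ near $\bar x$,
\begin{equation}\label{sr}
d_\cF(x)^{1/\theta-1}\le\kappa\,d_{\cN(x)}(-c).
\end{equation}
If $\cC=\R^n$, no smaller nonnegative exponent can replace $1/\theta-1$.
\end{theorem}

\begin{proof}
Let $x'$ be the projection of $x$ onto $\cF$, and let $v\in\cN(x)$. Then
\[
g(x)=\langle c,x-x'\rangle\le\langle c+v,x-x'\rangle\le\|c+v\|\,d_\cF(x).
\]
Together with \eqref{eb}, this gives \eqref{sr}.

Let $\cC=\R^n$ and $\theta<1$, and suppose that \eqref{sr} holds with an exponent $\gamma\ge0$. For $x\in\Theta\setminus\cF$ near $\bar x$, put $\delta:=d_\cF(x)$, and let $z$ minimize $g+2g(x)\delta^{-1}\|\cdot-x\|$ on $\Theta$. Then $\|z-x\|\le\delta/2$ and $d_{\cN(z)}(-c)\le2g(x)/\delta$. Thus $(\delta/2)^\gamma\le2\kappa g(x)/\delta$. By Theorem~\ref{growth}, $1/(1+\gamma)\le\theta$.
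\end{proof}

\subsection{Optimality conditions without qualification conditions}

The ordinary multiplier rule for \eqref{SBLP} attaches a multiplier to $c$ alone. We enlarge it in the spirit of Ramana's exact dual of a semidefinite program \cite{Ram}.

\begin{definition}
Vectors $a_0=c,a_1,\dots,a_k$ form a \emph{quadratic chain} at $\bar x$ if, for some $\kappa$ and all $x\in\Omega$ near $\bar x$,
\[
\langle a_j,x-\bar x\rangle^2\le\kappa\sum_{i<j}|\langle a_i,x-\bar x\rangle|,\qquad j=1,\dots,k.
\]
\end{definition}

\begin{theorem}\label{opt}
Let $\Theta$ and $\cC$ be hyperbolic sets, let $\bar x\in\cS\cap\cC$, and let $f:\R^n\to\R$ be Lipschitz around $\bar x$.

{\rm(i)} The point $\bar x$ is a local solution of \eqref{SBLP} if and only if it is a local minimizer of $f+\kappa g^\theta$ on $\Theta\cap\cC$ for some $\kappa>0$. Unless $g$ vanishes on $\Theta\cap\cC$, no larger exponent has this property for all such $f$.

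{\rm(ii)} There is a quadratic chain with $k\le n$, independent of $f$, such that
\begin{equation}\label{kkt}
0\in\partial f(\bar x)+N(\bar x,\Theta)+N(\bar x,\cC)+\spn\{a_0,\dots,a_k\}
\end{equation}
whenever $\bar x$ is a local solution of \eqref{SBLP}.

{\rm(iii)} If $f$ is convex and \eqref{kkt} holds for some quadratic chain, then $\bar x$ is a global solution of \eqref{SBLP}.
\end{theorem}

\begin{proof}
(i) Let $\bar x$ be a local solution, and let $x'$ be the projection of $x\in\Omega$ onto $\cF$. For $x$ near $\bar x$, \eqref{eb} gives $f(\bar x)\le f(x')\le f(x)+\kappa g(x)^\theta$. The converse holds because $g=0$ on $\cF$. For the last claim, take $f=-d_\cF$ and use Theorem~\ref{growth}.

(ii) Assume $\bar x=0$, and put $L:=\spn\cF$ and $E:=\spn\Omega$. By induction, all vectors of a quadratic chain lie in $L^\perp$. We show that a chain whose span $Z$ differs from $L^\perp$ can be extended by a vector outside $Z$. Any vector of $E^\perp$ can be appended, so we may assume $E^\perp\subset Z$.

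Consider the minimization of $s$ on the hyperbolic set
\[
\Omega':=\{(x,s)\mid x\in\Omega,\ |\langle a_i,x\rangle|\le s\text{ for all }i\}.
\]
Its span is $E':=E\times\R$, and the minimizers form $\cF\times\{0\}$. Let $S'_\eps$ and $E'_\alpha$ be the corresponding objects of Proposition~\ref{nf}. Let $Z'$ be the space of linear forms $\langle a,x\rangle+bs$ on $E'$ with $a\in Z$ and $b\in\R$. These forms are $O(\eps)$ on $S'_\eps$. By \eqref{width}, they vanish on $E'_\alpha$ for all $\alpha<1$.

We now choose a form $\ell\notin Z'$ that is $O(\eps^{1/2})$ on $S'_\eps$. If $E'$ has weights in $(0,1)$, let $\alpha$ be the largest one. By Theorem~\ref{class}, $\alpha$ is the midpoint of $1$ and a nonnegative number, so $\alpha\ge1/2$. Take any nonzero form that depends only on the component of weight $\alpha$. If there are no such weights, take any $\ell\notin Z'$ that vanishes on $E'_0=L\times\{0\}$. It exists because $E^\perp\subset Z\subsetneq L^\perp$.

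Write $\ell=\langle a,x\rangle+bs$, so that $a\notin Z$. For $x\in\Omega$ near $0$, put $s:=\sum_i|\langle a_i,x\rangle|$. Then $(x,s)\in S'_\eps$ for all $\eps>s$, and hence $\langle a,x\rangle^2\le\kappa s$. So $a$ extends the chain. After at most $n$ extensions, the chain spans $L^\perp$.

By \eqref{amen} for the product representation of $\Omega$, we have $d_\cF\le\kappa(d_\Theta+d_\cC+d_L)$ near $0$. Both sides are convex and vanish at $0$. Taking subdifferentials gives
\[
N(0,\cF)\subset N(0,\Theta)+N(0,\cC)+L^\perp.
\]
A local solution satisfies $0\in\partial f(0)+N(0,\cF)$, and \eqref{kkt} follows.

(iii) The last three sets in \eqref{kkt} lie in the convex cone $N(\bar x,\cF)$. So $0\in\partial f(\bar x)+N(\bar x,\cF)$, which suffices for convex $f$.
\end{proof}

\begin{remark}
Hyperbolicity cannot be replaced by convexity and semialgebraicity. Take $\Theta=\{x\in\R^2\mid x_1\ge x_2^4\}$, $\cC=\R^2$ and $c=(1,0)$. The spectrum $\{0,\frac14,1\}$ is not mediated. Every quadratic chain at the origin consists of multiples of $c$, and \eqref{kkt} fails for $f(x)=x_2$.
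\end{remark}

Our last example has an exponent that is not the reciprocal of an integer.

\begin{example}[The exponent $3/7$]
Let $\cC=\R^4$, $c=e_1$, $f(x)=-x_4$ and
\[
\Theta:=\{x\in\R^4_+\mid x_2^2\le x_1x_3,\ x_3^2\le x_1x_4,\ x_4^2\le x_2\}.
\]
This set is given by three matrix inequalities of size two. We have $\cS=\{0\}$, so $\bar x=0$ solves \eqref{SBLP}. The set $\Theta$ has interior points and is invariant under the dilations with weights $(1,\frac67,\frac57,\frac37)$. Hence $\Lambda=\{0,\frac37,\frac57,\frac67,1\}$ and $\theta=\frac37$.

Indeed, on $\Theta$ we have $x_4^8\le x_2^4\le x_1^2x_3^2\le x_1^3x_4$, so $f+x_1^{3/7}\ge0$. The feasible curve $(t^7,t^6,t^5,t^3)$, $t\ge0$, shows that no larger exponent gives an exact penalty. In particular,
\[
0\notin\nabla f(0)+N(0,\Theta)+\R c .
\]
On the other hand, $e_1,e_2,e_4$ is a quadratic chain, and \eqref{kkt} holds with it.
\end{example}

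\end{document}
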